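\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem*{stab}{Algebraic stability}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hF}{\widehat{\mathcal{F}}}
\newcommand{\hG}{\widehat{\mathcal{G}}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dgm}{dgm}
\DeclareMathOperator{\reach}{reach}
\DeclareMathOperator{\vol}{vol}
\allowdisplaybreaks

\begin{document}
\title{Persistence Diagram Estimation: Sharp Dependence on the Geometry and Limits of Adaptation}
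\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In Gaussian white noise of level $\theta$, the persistence diagram of a piecewise-constant signal on $[0,1]^d$ can be estimated at rate $\theta$ when its discontinuities have $\mu$-reach at least $R$. The known estimator needs $\mu$ and $R$ as inputs, and the optimal dependence of the risk on them was not known. We prove that for $d\geq3$ the minimax risk is
$$\theta\,(\mu R)^{-d/2}\sqrt{1+\mu\log(1/R)}$$
up to constants depending only on $d$. This gains a factor of order at least $\mu^{-d}$ over the known estimator. For $d=2$ our bounds match up to a factor $\log(1/\mu)$. The upper bound also covers signals that are not piecewise constant. When $\mu$ and $R$ are both unknown, we prove in every dimension $d\geq2$ that a risk of order $\theta(\mu^pR^q)^{-d/2}$ is attainable if and only if $1/p+1/q\leq1$.
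\end{abstract}

\section*{Introduction}
The persistence diagram of a function records the levels at which the components, loops and cavities of its sublevel sets appear and disappear. It is one of the main descriptors in Topological Data Analysis, and a basic statistical question is how accurately it can be recovered from noisy data.

For smooth signals, \citet{BCKL} obtain convergence rates by estimating the signal in sup-norm and applying the stability theorem of \citet{CEH}. This route is closed when the signal has jumps. \citet{BMT} handle very general functions through image persistence, at a fixed precision and without rates. \citet{HenJMLR} shows that a histogram attains the H\"older rates for piecewise H\"older signals whose discontinuity set has positive reach.

Corners and multiple points are allowed by the weaker condition of positive $\mu$-reach \citep{CCL}. Under this condition, \citet{HenModes} estimates the degree-zero diagram of a density. The closest work to ours is \citet{Hen}, which treats all degrees for piecewise-constant signals and obtains the parametric rate. In these statements the geometric parameters are fixed and are absorbed into constants. When the rate is parametric, however, these constants carry all the difficulty of the problem, since they determine which features are visible at a given noise level. The estimator of \citet{Hen} must also be tuned using the geometric parameters, and adaptation is left open there. This paper addresses both points.

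\medskip
We work in the setting of \citet{Hen}. On $Q=[0,1]^d$ we observe
$$dX=f(x)\,dx+\theta\,dW,$$
where $W$ is a Gaussian white noise and $\theta>0$ is known. The target is $\dgm(f)$, the collection of the persistence diagrams, in all degrees, of the sublevel sets $\F_\lambda=\{f\leq\lambda\}$. For $\mu,R\in(0,1]$, the class $S_d(\mu,R)$ is defined by three assumptions.
\begin{itemize}
\item \textbf{A1.} There are open sets $M_1,\dots,M_l$ of $Q$, whose closures cover $Q$, such that $f$ equals a constant $\lambda_i$ on each $M_i$.
\item \textbf{A2.} At each point, $f$ equals its lower limit along $\bigcup_iM_i$. That is, $f(x)=\min\{\lambda_i:x\in\overline{M_i}\}$.
\item \textbf{A3.} $\reach_\mu\left(\bigcup_{i\in I}\partial M_i\right)\geq R$ for every nonempty $I\subset\{1,\dots,l\}$.
\end{itemize}
The $\mu$-reach is recalled in Section~\ref{sec:grad}. Boundaries are taken in $\R^d$, so the faces of $Q$ count. (Otherwise \textbf{A3} would allow an arbitrarily thin piece along a face, and no uniform bound could hold.) The corners of $Q$ make $\mu\leq d^{-1/2}$ the relevant range.

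Our upper bounds need less. Let $G_d(\mu,R)$ be the class of bounded functions satisfying:
\begin{itemize}
\item \textbf{B.} Each nonempty $\F_\lambda$ is the closure of an open set $O_\lambda\subset\R^d$, with $\reach_\mu(\F_\lambda)\geq R$ and $\reach_\mu(\R^d\setminus O_\lambda)\geq R$.
\end{itemize}
We check in Appendix~\ref{app:tame} that $S_d(\mu,R)\subset G_d(\mu,R)$ and that the diagrams are well defined. Signals in $G_d(\mu,R)$ may take a continuum of values.

\subsection*{Contribution}
The main theorem of \citet{Hen} states that the bottleneck error over $S_d(\mu,R)$, divided by $\theta$, has sub-Gaussian tails. The estimator uses a grid of step $h\asymp\mu^3R$, and the proof gives a risk of order
\begin{equation}\label{eq:old}
\theta\,(\mu^3R)^{-d/2}\sqrt{\log(1/(\mu R))}.
\end{equation}
This is the actual risk of that estimator, already at $f=0$, because its first component is born at the smallest of $h^{-d}$ independent local averages. We replace \eqref{eq:old} by $\theta\, r_d(\mu,R)$, where
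$$r_d(\mu,R)=(\mu R)^{-d/2}\sqrt{1+\mu\log(1/R)}.$$
The function $r_d$ is at least $1$ and is nonincreasing in each variable. Throughout, $c$ and $C$ are positive constants that depend only on $d$ and may change between occurrences.

\begin{thm}\label{th:upper}
Let $d\geq1$ and $\mu,R\in(0,1]$. The estimator $\hD_{\mu,R}$ of Section~\ref{sec:proc} satisfies, for all $t\geq0$,
$$\PP\left(\sup_{f\in G_d(\mu,R)}d_b\big(\hD_{\mu,R},\dgm(f)\big)>C\theta\Big(r_d(\mu,R)+t\sqrt{\mu}\,(\mu R)^{-d/2}\Big)\right)\leq e^{-t^2/2}.$$
In particular, its expected error over $G_d(\mu,R)$ is at most $C\theta\, r_d(\mu,R)$.
\end{thm}

\noindent For the converse, set $\omega_d(\mu)=1$ if $d\geq3$ and $\omega_2(\mu)=\log(1/\mu)$.

\begin{thm}\label{th:lower}
Let $d\geq2$, $\mu\leq d^{-1/2}$ and $R\leq1/60$. For all $\theta>0$,
$$\inf_{\hD}\sup_{f\in S_d(\mu,R)}\E_f\,d_b\big(\hD,\dgm(f)\big)\geq c\,\theta\,(\mu R)^{-d/2}\left(\frac1{\omega_d(\mu)}+\sqrt{\mu\log(1/R)}\right).$$
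\end{thm}

For $d\geq3$, the minimax risk over either class is therefore of order $\theta\, r_d(\mu,R)$, uniformly in $\theta$, $\mu$ and $R$. The same is true for $d=2$ when $\mu\log(1/R)\geq1$. In the remaining planar regime our bounds differ by a factor of order at most $\log(1/\mu)$, and we do not close this gap.

A cone of length $R$ and opening $\mu$ has volume of order $\mu^{d-1}R^d$, which suggests the power $\mu^{-(d-1)/2}$. The correct power is $\mu^{-d/2}$ because \textbf{A3} allows such a cone to bend about $1/\mu$ times.

Our last result gives the exact polynomial cost of not knowing the geometry.

\begin{thm}\label{th:adapt}
Let $d\geq2$ and $p,q,\theta>0$. There exist a single estimator $\hD$ and a finite constant $C'$ such that
$$\sup_{f\in S_d(\mu,R)}\E_f\,d_b\big(\hD,\dgm(f)\big)\leq C'\theta\,(\mu^pR^q)^{-d/2}\quad\text{for all }\mu,R\in(0,1]$$
if and only if $1/p+1/q\leq1$. In that case the bound also holds over $G_d(\mu,R)$, with $C'$ depending only on $d$, $p$ and $q$.
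\end{thm}

Thus the rate $\theta$ is attainable with no knowledge of $\mu$ or $R$, while the minimax risk is not. Section~\ref{sec:adapt} also shows that the bound $C\theta\, r_d(\mu,R)$ remains attainable when either one of the two parameters is known.

\medskip
Several ingredients come from earlier work. Thickening followed by image persistence is the scheme of \citet{Hen}, which builds on \citet{CEHM}, \citet{CGOS} and \citet{BMT}. We analyse it by the nested-offsets argument of \citet{CL} and \citet{CEH}. Scanning over connected sets is a known detection technique \citep{ACD}. Our prior is a smooth version of the unpredictable paths of \citet{BPP} and \citet{HM}, which \citet{ACHZ} used to prove detection lower bounds on lattices. The selection rule follows \citet{Lep} and \citet{GL}. What is new is the link between the $\mu$-reach and these detection problems, in both directions, and the resulting trade-off for adaptation.

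Section~\ref{sec:back} collects the background and Section~\ref{sec:proc} defines the estimator. Sections~\ref{sec:upper}, \ref{sec:lower} and \ref{sec:adapt} prove Theorems~\ref{th:upper}, \ref{th:lower} and \ref{th:adapt}. Two routine verifications are left to the appendix.

\section{Background}\label{sec:back}
This section fixes notation and states the results we use.

\subsection{Persistent homology}
We write $H_s$ for singular homology in degree $s$ over a fixed field, and refer to \citet{CSGO} for the construction of diagrams. A \textbf{persistence module} $\mathbb V$ is a family of vector spaces $(\mathbb V_\lambda)_{\lambda\in\R}$ with compatible linear maps $\mathbb V_\lambda\to\mathbb V_{\lambda'}$ for $\lambda\leq\lambda'$, called structure maps. It is \textbf{$q$-tame} if these maps have finite rank for $\lambda<\lambda'$, and it then has a persistence diagram. The module of $f$ in degree $s$ is $\mathbb V_{f,s}=(H_s(\F_\lambda))_\lambda$.

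The \textbf{bottleneck distance} $d_b$ between two diagrams is the infimum, over matchings, of the largest sup-norm displacement. Points may be matched to the diagonal. For collections of diagrams we take the maximum over the degrees.

\begin{defi}
Two modules $\mathbb V$ and $\mathbb W$ are \textbf{$\eps$-interleaved} if there are linear maps $\psi_\lambda:\mathbb V_\lambda\to\mathbb W_{\lambda+\eps}$ and $\phi_\lambda:\mathbb W_\lambda\to\mathbb V_{\lambda+\eps}$ that commute with the structure maps, and such that $\phi_{\lambda+\eps}\psi_\lambda$ and $\psi_{\lambda+\eps}\phi_\lambda$ are the structure maps from $\lambda$ to $\lambda+2\eps$.
\end{defi}

\begin{stab}[\citealp{CCGGO,CSGO}]
The diagrams of two $\eps$-interleaved $q$-tame modules are at bottleneck distance at most $\eps$.
\end{stab}

\subsection{Generalized gradient}\label{sec:grad}
We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for an open ball. Let $K\subset\R^d$ be closed and nonempty, with distance function $d_K$. For $x\notin K$, let $\Gamma_K(x)$ be the set of points of $K$ nearest to $x$, and let $\Theta_K(x)$ be the centre of the smallest ball containing $\Gamma_K(x)$. The \textbf{generalized gradient} is $\nabla_K(x)=(x-\Theta_K(x))/d_K(x)$.

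\begin{defi}
We write $\reach_\mu(K)\geq R$ if $|\nabla_K(x)|\geq\mu$ at every $x\in Q$ with $0<d_K(x)<R$.
\end{defi}

\noindent One may instead require this at every such $x\in\R^d$. Our theorems hold under both conventions: the upper bounds use only points of $Q$, and the examples in the lower bounds satisfy the condition on all of $\R^d$.

We use two standard facts \citep{Lie,CCL}. The point $\Theta_K(x)$ is the projection of $x$ on the convex hull of $\Gamma_K(x)$. The one-sided derivative of $d_K$ at $x$ along $v$ is $\min_{y\in\Gamma_K(x)}\langle v,x-y\rangle/d_K(x)$. Together they identify $|\nabla_K(x)|$ with the \textbf{slope} of $d_K$ at $x$:
\begin{equation}\label{eq:slope}
|\nabla_K(x)|=\limsup_{x'\to x}\frac{(d_K(x')-d_K(x))_+}{|x'-x|}.
\end{equation}
For $A\subset Q$, let $B_2(A,r)=\{x\in Q:d_A(x)<r\}$, and let $A^b$ be the set of points of $Q$ at sup-norm distance at most $b$ from $A$. Both sets are empty when $A$ is.

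\begin{lmm}[{\citealp[Theorem 12]{Kim}}]\label{lem:retract}
If $K\subset Q$ is compact and $\reach_\mu(K)\geq R$, then $B_2(K,r)$ deformation retracts onto $K$ for $0<r\leq R$. In particular, the inclusion $K\subset B_2(K,r)$ induces isomorphisms in homology.
\end{lmm}
\noindent The cited theorem concerns offsets in $\R^d$. Appendix~\ref{app:retract} adapts its proof to the cube.

\section{Procedure description}\label{sec:proc}
A sublevel set may be as thin as $\mu R$ over a length of order $R$, so we use cubes of side comparable to $\mu R$. An average over one such cube is too noisy. We average instead over connected unions of about $1/\mu$ cubes, which can follow a thin part whatever its shape.

Let $1\leq n\leq m$ be integers and $h=1/m$. Divide $Q$ into $m^d$ closed cubes of side $h$. A \textbf{cluster} is a connected union of exactly $n$ of these cubes, and $\mathcal A_{n,m}$ is the set of clusters. A cluster has volume $nh^d$ and sup-norm diameter at most $nh$.

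\medskip\noindent\textbf{Step 1: scanning the clusters.} For $\lambda\in\R$, let
$$U_\lambda=\bigcup\left\{A\in\mathcal A_{n,m}:\ \frac1{nh^d}\int_AdX\leq\lambda\right\},\qquad \hF_\lambda=U_\lambda^{nh},\qquad\hG_\lambda=U_\lambda^{4dnh}.$$

\noindent\textbf{Step 2: the image module.} The inclusions $\hF_\lambda\subset\hG_\lambda$ define
$$\widehat{\mathbb V}_s=\Big(\operatorname{Im}\big(H_s(\hF_\lambda)\to H_s(\hG_\lambda)\big)\Big)_{\lambda\in\R},$$
which is a submodule of $(H_s(\hG_\lambda))_\lambda$.

\medskip\noindent\textbf{Calibration.} The estimator $\hD_{\mu,R}$ is the collection of the diagrams of the modules $\widehat{\mathbb V}_s$ for
\begin{equation}\label{eq:calib}
n=\lceil4\sqrt d/\mu\rceil,\qquad m=\lceil6d^2n/R\rceil.
\end{equation}

\noindent\textbf{Computation.} Both filtrations consist of finite cubical complexes, so the image persistence algorithm of \citet{CEHM} applies. Listing the clusters takes time polynomial in $1/R$ and exponential in $1/\mu$.

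\section{Convergence results}\label{sec:upper}
This section proves Theorem~\ref{th:upper}.

\subsection{Main proof}
The noise enters only through
$$\|W\|_{n,m}=\max_{A\in\mathcal A_{n,m}}\frac1{nh^d}\left|\int_AdW\right|.$$
We need one geometric statement and one probabilistic statement.

\begin{prp}\label{prp:incl}
Let $f\in G_d(\mu,R)$ and let $n,m$ be as in \eqref{eq:calib}. Set $\eps=\theta\|W\|_{n,m}$ and $\delta=3dnh<R$. For all $\lambda\in\R$,
$$\F_{\lambda-\eps}\subset\hF_\lambda\subset B_2(\F_{\lambda+\eps},\delta)\qquad\text{and}\qquad B_2(\F_{\lambda-\eps},\delta)\subset\hG_\lambda\subset B_2(\F_{\lambda+\eps},R).$$
\end{prp}

\begin{prp}\label{prp:noise}
For $1\leq n\leq m$, let $\mathcal N_{n,m}=m^d9^{dn}$, $\sigma_{n,m}=(m^d/n)^{1/2}$ and $\tau_{n,m}=\sigma_{n,m}\sqrt{6\log\mathcal N_{n,m}}$. For all $t\geq0$,
$$\PP\big(\|W\|_{n,m}>\tau_{n,m}+t\sigma_{n,m}\big)\leq\mathcal N_{n,m}^{-2}\,e^{-t^2/2}.$$
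The variable $Z=\sup_{n\leq m}(\|W\|_{n,m}-\tau_{n,m})_+$ satisfies $\E Z\leq1$. Under \eqref{eq:calib}, we have $\tau_{n,m}\leq Cr_d(\mu,R)$ and $\sigma_{n,m}\leq C\sqrt\mu\,(\mu R)^{-d/2}$.
\end{prp}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Fix $f\in G_d(\mu,R)$ and a degree $s$. We show that $\mathbb V_{f,s}$ and $\widehat{\mathbb V}_s$ are $\eps$-interleaved.

By Lemma~\ref{lem:retract}, the maps $\iota_\lambda:H_s(\F_\lambda)\to H_s(B_2(\F_\lambda,R))$ form an isomorphism of modules. Let $\psi_\lambda$ be induced by $\F_\lambda\subset\hF_{\lambda+\eps}\subset\hG_{\lambda+\eps}$. It takes its values in $\widehat{\mathbb V}_{s,\lambda+\eps}$. Let $\phi_\lambda$ be the restriction to $\widehat{\mathbb V}_{s,\lambda}$ of
$$H_s(\hG_\lambda)\longrightarrow H_s\big(B_2(\F_{\lambda+\eps},R)\big)\xrightarrow{\ \iota_{\lambda+\eps}^{-1}\ }H_s(\F_{\lambda+\eps}).$$
Both families commute with the structure maps, since they are built from inclusions and from $\iota^{-1}$.

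The map $\iota_{\lambda+2\eps}\phi_{\lambda+\eps}\psi_\lambda$ is induced by the inclusion $\F_\lambda\subset B_2(\F_{\lambda+2\eps},R)$, which factors through $\F_{\lambda+2\eps}$. Hence $\phi_{\lambda+\eps}\psi_\lambda$ is the structure map of $\mathbb V_{f,s}$.

For the other composition, let $\bar z\in\widehat{\mathbb V}_{s,\lambda}$ be the image of $z\in H_s(\hF_\lambda)$. By Lemma~\ref{lem:retract} with $r=\delta$, some $z'\in H_s(\F_{\lambda+\eps})$ has the same image as $z$ in $H_s(B_2(\F_{\lambda+\eps},\delta))$. The set $B_2(\F_{\lambda+\eps},\delta)$ lies in $B_2(\F_{\lambda+\eps},R)$, so $\phi_\lambda(\bar z)=z'$. It also lies in $\hG_{\lambda+2\eps}$, so $\psi_{\lambda+\eps}(z')$ is the image of $\bar z$ in $H_s(\hG_{\lambda+2\eps})$. This proves the interleaving.

Algebraic stability now gives, for every $f\in G_d(\mu,R)$,
\begin{equation}\label{eq:det}
d_b\big(\hD_{\mu,R},\dgm(f)\big)\leq\theta\|W\|_{n,m}.
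\end{equation}
The tail bound follows from Proposition~\ref{prp:noise}, and integrating it gives the bound in expectation.
\end{proof}

\noindent This argument does not use the length of the retraction paths. That saves the factor $\mu^2$ in the grid step of \citet{Hen}. The clusters then reduce the logarithmic term.

\subsection{Proof of Proposition~\ref{prp:incl}}
The main point is that a sublevel set contains a cluster near each of its points. The first half of the proof below is a variant of Lemma 3.1 of \citet{CCLT}.

\begin{lmm}\label{lem:cluster}
Let $O\subset Q$ be open in $\R^d$ with $\reach_\mu(\R^d\setminus O)\geq R$. Under \eqref{eq:calib}, each $x\in\overline O$ is within distance $nh$ of a cluster contained in $O$.
\end{lmm}
\begin{proof}
There are finitely many clusters, so we may assume $x\in O$. Let $g=d_{\R^d\setminus O}$ and $r=2\sqrt d\,h<R$. Let $y$ maximize $\min(g(y),r)-\frac\mu2|y-x|$ over $\R^d$. The maximum is positive, as the value at $x$ shows. Hence $y\in O$ and $|y-x|\leq2r/\mu\leq nh$. If $g(y)<r$, then $g$ has slope at least $\mu$ at $y$, which contradicts maximality. So $g(y)\geq r$.

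Let $V$ be the component of $\{g>r/2\}$ that contains $y$. Since $g=r/2$ on $\partial V$, the maximum of $g$ on $\overline V$ is attained at some $y'\in V$. The slope vanishes there, so $g(y')\geq R$. It follows that $B(y',R/2)\subset V$.

Consider the grid cubes that meet $V$. They have diameter $r/2$, so they lie in $O$. Their union is connected and contains $B(y',R/2)$, so there are at least $R/h\geq n$ of them. Start from one that contains $y$, and add adjacent ones until there are $n$. This is the required cluster.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:incl}]
A cluster contained in $\F_{\lambda-\eps}$ has empirical average at most $\lambda$. Lemma~\ref{lem:cluster}, applied to $O_{\lambda-\eps}$, therefore gives $\F_{\lambda-\eps}\subset U_\lambda^{nh}$. Since $nh+\delta\leq4dnh$, we also get $B_2(\F_{\lambda-\eps},\delta)\subset\hG_\lambda$.

Conversely, if a cluster has empirical average at most $\lambda$, then the mean of $f$ on it is at most $\lambda+\eps$, so it meets $\F_{\lambda+\eps}$. Thus $U_\lambda\subset\F_{\lambda+\eps}^{nh}$. The Euclidean distance to $\F_{\lambda+\eps}$ is then at most $2\sqrt d\,nh<\delta$ on $\hF_\lambda$, and at most $(4d+1)\sqrt d\,nh<6d^2nh\leq R$ on $\hG_\lambda$.
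\end{proof}

\subsection{Proof of Proposition~\ref{prp:noise}}
We drop the indices $n,m$. A cluster is the range of a walk of $2(n-1)$ steps around a spanning tree, and each cube has fewer than $3^d$ neighbours. So there are at most $m^d9^{d(n-1)}\leq\mathcal N/2$ clusters. The average of the noise on each is a centred Gaussian variable of variance $\sigma^2$. A union bound gives
$$\PP(\|W\|>\tau+t\sigma)\leq\mathcal N\exp(-3\log\mathcal N-t^2/2).$$
Integrating in $t$ and summing, $\E Z\leq2\sum_{n,m\geq1}m^{-3d/2}81^{-dn}\leq1$.

Finally, $\tau^2=6d\,m^d(\log9+n^{-1}\log m)$. Under \eqref{eq:calib} we have $n\geq1/\mu$ and $m\leq C/(\mu R)$. The last two claims follow because $\mu\log(1/\mu)\leq1$.\qed

\section{Lower bounds}\label{sec:lower}
This section proves Theorem~\ref{th:lower}. We compare two separate bodies with the same bodies joined by a thin random tube. The gap between the bodies has its own scale $\ell$, so that the construction also serves for Theorem~\ref{th:adapt}.

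\subsection{Main proof}
Let $d\geq2$, $\mu\leq\mu_0:=\min(1/90,d^{-1/2})$ and $0<\ell\leq R\leq1/60$. Set
$$N=\left\lfloor\frac1{2\mu}\right\rfloor\geq45,\qquad w=\frac\ell N,\qquad s_1=\ell+20w\leq2\ell,\qquad L=21R,$$
and define the radius function
$$\rho(s)=\left(\frac{s^2}{N^2}+\frac{(|s|-\ell)_+^2}{400}\right)^{1/2}.$$
It is even, convex, $\frac1{10}$-Lipschitz, and $C^1$ away from $0$. Its square is $C^{1,1}$, with $(\rho^2)''\leq1$ almost everywhere. Moreover,
\begin{gather}
\rho(\ell)=w,\qquad\rho(s_1)\leq\sqrt5\,w,\qquad R\leq\rho(L)\leq2.1R,\label{eq:rho1}\\
\rho'\geq1/N\geq2\mu\ \text{ on }(0,\infty),\qquad\rho'\geq1/45\geq2\mu_0\ \text{ on }[s_1,\infty).\label{eq:rho2}
\end{gather}
The last bound follows from convexity and $\rho(s_1)\rho'(s_1)\geq w/20$.

Call $\varphi:\R\to\R^{d-1}$ \textbf{admissible} if it is $C^2$, vanishes outside $[-\ell,\ell]$, and satisfies $|\varphi'|\leq1/10$ and $|\varphi''|\leq1/(8w)$. Then $\rho|\varphi''|\leq1/8$ everywhere. With $\gamma(s)=(s,\varphi(s))$, define the tubes
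$$T_\varphi=\bigcup_{|s|\leq L}B(\gamma(s),\rho(s)),\qquad T_\pm=\bigcup_{\pm s\in[s_1,L]}B(\gamma(s),\rho(s)).$$
Their closures are the corresponding unions of closed balls. These closures are path-connected and lie in $[-24R,24R]^d$. The sets $T_\pm$ do not depend on $\varphi$. They lie in $\{\pm x_1\geq\ell\}$, because $s-\rho(s)$ is increasing and $s_1-\rho(s_1)\geq\ell$.

The first ingredient is that bending at scale $w$ does not spoil the $\mu$-reach at the much larger scale $R$.

\begin{prp}\label{prp:tube}
Let $\varphi$ be admissible. Each $T\in\{T_\varphi,T_+,T_-\}$ satisfies $\partial T=\partial\overline T$. Moreover, $\reach_\mu(\partial T_\varphi)\geq R$ and $\reach_{\mu_0}(\partial T_\pm)\geq R$, with the gradient condition holding on all of $\R^d$.
\end{prp}

The second is that two independent tubes can be made to overlap very little. Write $D_\varphi=\overline{T_\varphi}\setminus(\overline{T_+}\cup\overline{T_-})$.

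\begin{prp}\label{prp:path}
There is a probability distribution on admissible functions such that, for two independent draws $\varphi$ and $\tilde\varphi$, the variable $Y=w^{-d}\vol(D_\varphi\cap D_{\tilde\varphi})$ satisfies
$$Y\leq C/\mu\qquad\text{and}\qquad\E\exp\big(cY/\omega_d(\mu)^2\big)\leq2.$$
\end{prp}

Take $\nu\geq1$ cubes of side $60R$ in $Q$, with disjoint interiors and centres $z_1,\dots,z_\nu$. For $a>0$ and $1\leq k\leq\nu$, define
$$\Omega_0=\bigcup_{j=1}^\nu\big(z_j+(T_+\cup T_-)\big),\qquad\Omega_{k,\varphi}=\Omega_0\cup(z_k+T_\varphi),$$
$$f_0=-a\mathbf 1_{\overline{\Omega_0}},\qquad f_{k,\varphi}=-a\mathbf 1_{\overline{\Omega_{k,\varphi}}}.$$

\begin{lmm}\label{lem:test}
We have $f_0\in S_d(\mu_0,\ell)$. If $\ell=R$ or $\nu=1$, then every $f_{k,\varphi}$ belongs to $S_d(\mu,R)$. For a suitable $a$, every estimator $\hD$ satisfies
$$\sup_{f\in\{f_0\}\cup\{f_{k,\varphi}\}}\E_f\,d_b\big(\hD,\dgm(f)\big)\geq c\,\theta\,(\mu\ell)^{-d/2}\left(\frac1{\omega_d(\mu)}+\sqrt{\mu\log(1+\nu)}\right).$$
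\end{lmm}
\begin{proof}
\emph{Membership.} For $\Omega=\Omega_0$ or $\Omega_{k,\varphi}$, take $M_1=\Omega$ and $M_2=(0,1)^d\setminus\overline\Omega$. Then \textbf{A1} and \textbf{A2} hold. The set $\partial M_1$ is a union of boundaries of tubes, and $\partial M_2=\partial M_1\cup\partial Q$ by the first claim of Proposition~\ref{prp:tube}.

At a point of $(0,1)^d$ at distance less than $1/2$ from $\partial Q$, the nearest faces are mutually orthogonal. Moving along the sum of their inner normals shows that $d_{\partial Q}$ has slope at least $d^{-1/2}$. Outside $Q$ its slope is $1$.

For $f_0$, the tube boundaries and $\partial Q$ are at mutual distances at least $2\ell$. Near a point at distance less than $\ell$ from a union of these sets, the distance to the union is thus the distance to a single one of them. Proposition~\ref{prp:tube} then gives \textbf{A3} with parameters $(\mu_0,\ell)$. For $f_{k,\varphi}$ with $\ell=R$ or $\nu=1$, the mutual distances are at least $2R$, and we get \textbf{A3} with parameters $(\mu,R)$.

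\emph{Separation.} Besides $(-a,\infty)$, the degree-zero diagram of $f_0$ consists of $2\nu-1$ copies of $(-a,0)$. That of every $f_{k,\varphi}$ has $2\nu-2$ copies. These two diagrams are at distance $a/2$.

\emph{Indistinguishability.} Let $\overline\PP$ be the mixture of the laws $\PP_{f_{k,\varphi}}$, with $k$ uniform and $\varphi$ drawn independently as in Proposition~\ref{prp:path}. By the Cameron--Martin formula, the product of the likelihood ratios of $f$ and $\tilde f$ with respect to $f_0$ has expectation $\exp(\langle f-f_0,\tilde f-f_0\rangle_{L^2}/\theta^2)$ under $\PP_{f_0}$. Since $f_{k,\varphi}-f_0=-a\mathbf 1_{z_k+D_\varphi}$, we get
$$\chi^2(\overline\PP,\PP_{f_0})=\frac{\E e^{\beta Y}-1}{\nu},\qquad\text{where }\beta=\frac{a^2w^d}{\theta^2}.$$
Choose $a$ so that $\beta=c\max\{\omega_d(\mu)^{-2},\mu\log(1+\nu)\}$. For $c$ small enough, one of the two bounds in Proposition~\ref{prp:path} gives $\E e^{\beta Y}\leq1+\nu$. Then $\chi^2\leq1$, and the total variation distance is at most $1/2$.

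By the triangle inequality, the risk under $\PP_{f_0}$ and the average risk under $\overline\PP$ add up to at least $\frac a2\int\min(d\PP_{f_0},d\overline\PP)\geq a/4$. The supremum in the statement is therefore at least $a/8=\theta w^{-d/2}\sqrt\beta/8$. We conclude using $w\leq4\mu\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Take $\nu=\lfloor1/(60R)\rfloor^d$, so that $\log(1+\nu)\geq c\log(1/R)$. If $\mu\leq\mu_0$, apply Lemma~\ref{lem:test} with $\ell=R$.

If $\mu_0<\mu\leq d^{-1/2}$, compare $f_0=0$ with the signals $-a\mathbf 1_{\overline{B(z_k,R)}}$, $1\leq k\leq\nu$. All of these belong to $S_d(d^{-1/2},R)$, and the two possible diagrams are at distance $a$. The uniform mixture has $\chi^2=1$ when $a^2\vol(B(0,R))=\theta^2\log(1+\nu)$. The same argument gives the lower bound $c\theta R^{-d/2}\sqrt{\log(1/R)}$, which is the claim in this range of $\mu$.
\end{proof}

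\noindent The last paragraph also applies when $d=1$. There $|\nabla_K|\in\{0,1\}$, so the classes do not depend on $\mu$, and the minimax risk is of order $\theta\, r_1(1,R)$.

\subsection{Proof of Proposition~\ref{prp:tube}}
Let $I$ be the parameter interval of $T$, and let
$$u(x)=\max_{s\in I}\big(\rho(s)-|x-\gamma(s)|\big).$$
The function $u$ is $1$-Lipschitz, $T=\{u>0\}$ and $\overline T=\{u\geq0\}$. Outside $\overline T$ we have $d_{\partial T}=-u$. We write $e_1$ for the first basis vector, and note that $|s-s'|\leq|\gamma(s)-\gamma(s')|\leq1.1|s-s'|$.

\medskip\noindent\textbf{Step 1: the slope outside.} Let $x=(t,y)\notin\gamma(I)$, and let $\bar t$ be the point of $I$ nearest to $t$. Write $x-\gamma(\bar t)=be$ with $b>0$ and $|e|=1$. Let $s$ be any maximizer in the definition of $u(x)$, and let $g=|s-\bar t|$. Comparing $s$ with $\bar t$ gives $|x-\gamma(s)|\leq b+g/10$. On the other hand,
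$$x-\gamma(s)=be+(\bar t-s)e_1+(0,\varphi(\bar t)-\varphi(s)),$$
and $\langle be,(\bar t-s)e_1\rangle=(t-\bar t)(\bar t-s)\geq0$. Hence $\sqrt{b^2+g^2}\leq b+g/5$, that is, $g\leq5b/12$.

It follows that $|x-\gamma(s)-be|\leq1.1g\leq b/2$. So $x-\gamma(s)$ makes an angle at most $\pi/6$ with $e$. This holds for every maximizer $s$. By Danskin's formula for the derivative of a maximum, the one-sided derivative of $u$ at $x$ along $e$ is at most $-1/2$. In particular, $d_{\partial T}$ has slope at least $1/2$ everywhere outside $\overline T$.

This also shows that each zero of $u$ outside $\gamma(I)$ is a limit of points where $u<0$. The only possible zero on $\gamma(I)$ is $\gamma(0)$. It is such a limit too, because for nonzero $v\perp e_1$ and all $s$,
$$|\gamma(0)+v-\gamma(s)|\geq\sqrt{|v|^2+s^2}-|s|/10>|s|/10\geq\rho(s).$$
Thus $\partial T=\{u=0\}=\partial\overline T$.

\medskip\noindent\textbf{Step 2: $d_{\partial T}=u$ on $T$.} Since $u$ is $1$-Lipschitz, $d_{\partial T}\geq u$. By continuity, it suffices to prove the reverse inequality for $x\in T\setminus\gamma(I)$. Let $s_*$ be a maximizer for $x$. Then $\rho(s_*)>0$, so $s_*\neq0$. Set
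$$v=\frac{x-\gamma(s_*)}{|x-\gamma(s_*)|},\qquad z=\gamma(s_*)+\rho(s_*)v,\qquad P(s)=|z-\gamma(s)|^2-\rho(s)^2.$$
We have $|z-x|=u(x)$. It is therefore enough to show that $z\notin T$, that is, $P\geq0$ on $I$.

We have $P(s_*)=0$ and $P'(s_*)=-2\rho(s_*)\big(\rho'(s_*)+\langle v,\gamma'(s_*)\rangle\big)$. The last factor is the derivative at $s_*$ of the function maximized in $u(x)$. Hence
\begin{equation}\label{eq:first}
P'(s_*)(s-s_*)\geq0\quad\text{for all }s\in I.
\end{equation}
Suppose that $P(s_0)<0$ for some $s_0\in I$, and let $\Delta=|s_0-s_*|$. For every $s$ between $s_*$ and $s_0$,
$$\Delta\leq|\gamma(s_0)-\gamma(s_*)|\leq\rho(s_0)+\rho(s_*)\leq2\rho(s)+\Delta/10.$$
So $\Delta\leq20\rho(s)/9$, and
$$|z-\gamma(s)|\leq\rho(s_*)+1.1\Delta\leq\rho(s)+1.2\Delta\leq4\rho(s).$$
Almost everywhere between $s_*$ and $s_0$, we obtain
$$P''=2|\gamma'|^2-2\langle z-\gamma,\gamma''\rangle-(\rho^2)''\geq2-8\rho|\varphi''|-1\geq0.$$
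As $P$ is $C^{1,1}$, it is convex on this interval. With \eqref{eq:first} this gives $P(s_0)\geq0$, a contradiction.

\medskip\noindent\textbf{Step 3: the slope inside.} Let $x\in T$ with $u(x)<R$, and let $s_*\neq0$ be a maximizer. If $|s_*|=L$, then $\rho(s_*)\geq R>u(x)$, so $x\neq\gamma(s_*)$. Moving $x$ towards $\gamma(s_*)$ increases $u$ at unit rate.

Otherwise, take $s\in I$ close to $s_*$ with $|s|>|s_*|$, and set $x_s=x+\gamma(s)-\gamma(s_*)$. Then
$$u(x_s)-u(x)\geq\rho(s)-\rho(s_*)\qquad\text{and}\qquad0<|x_s-x|\leq2|s-s_*|.$$
The slope of $u$ at $x$ is thus at least $|\rho'(s_*)|/2$. By \eqref{eq:rho2}, this is at least $\mu$ for $T_\varphi$ and at least $\mu_0$ for $T_\pm$. Steps 1 and 2 and \eqref{eq:slope} complete the proof.\qed

\subsection{Proof of Proposition~\ref{prp:path}}
As in \citet{HM}, we add independent perturbations at all dyadic scales. We use smooth bumps in order to bound the curvature and to fix both ends of the path. The weights for $d=2$ are, up to a constant, those of \citet{ACHZ}.

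\medskip\noindent\textbf{Step 1: the prior.} Let $J=\lfloor\log_2N\rfloor$. For $0\leq j\leq J$, set
$$\eps_j=\frac1{200(j+1)^2}\ \text{ if }d\geq3,\qquad\eps_j=\frac1{100(J+1)}\ \text{ if }d=2,$$
so that $\sum_j\eps_j\leq1/100$. The function $\zeta(t)=(1-t^2)_+^3$ is $C^2$, with $|\zeta'|\leq2$, $|\zeta''|\leq6$, and $\zeta\geq27/64$ on $[-1/2,1/2]$. Let the $\xi_{j,k}$ be independent and uniform on the unit ball of $\R^{d-1}$, and define
$$\Phi(t)=\sum_{j=0}^J\ \sum_{k\in\mathbb Z:\ 2^j(|k|+1)\leq N}\eps_j2^j\,\zeta(2^{-j}t-k)\,\xi_{j,k},\qquad\varphi(s)=w\,\Phi(s/w).$$
The function $\Phi$ vanishes outside $[-N,N]$. At each point, at most two terms of each scale are nonzero. So $|\Phi'|\leq4/100$ and $|\Phi''|\leq12/100$, and $\varphi$ is admissible.

\medskip\noindent\textbf{Step 2: from volume to meeting times.} Let $\tilde\Phi$ be an independent copy of $\Phi$. For integers $i\in[-N,N]$, let $E_i$ be the event $\{|\Phi(i)-\tilde\Phi(i)|\leq9\}$, and let $\Lambda=\sum_i\mathbf 1_{E_i}$. The event $E_N$ always holds, so $1\leq\Lambda\leq2N+1$.

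By \eqref{eq:rho1}, a point $(t,y)\in D_\varphi$ is within $3w$ of some $\gamma(s)$ with $|s|\leq s_1$. Hence $|t|\leq(N+23)w$ and $|y-\varphi(t)|\leq4w$. If this point also lies in $D_{\tilde\varphi}$, then $|\Phi(t/w)-\tilde\Phi(t/w)|\leq8$. If moreover $|t|\leq Nw$, then $E_i$ holds for an integer $i$ nearest to $t/w$. Fubini's theorem gives
\begin{equation}\label{eq:Y}
Y\leq8^{d-1}(\Lambda+46)\leq C\Lambda.
\end{equation}
In particular, $Y\leq C/\mu$.

\medskip\noindent\textbf{Step 3: the exponential moment.} Fix integers $-N\leq i'\leq i\leq N$, and let $g=\min(i-i',N-i)\leq N$. Suppose first that $g\geq2$. Let $j=\lfloor\log_2g\rfloor-1$, and let $k$ be an integer nearest to $2^{-j}i$. The bump with index $(j,k)$ is supported within distance $\frac322^j<g$ of $i$, hence in $(i',N)$. So it occurs in the sum defining $\Phi$, and it does not affect $\Phi$ on $[-N,i']$. The coefficient of $\xi_{j,k}$ in $\Phi(i)$ is at least $\frac{27}{64}\eps_j2^j$. Conditioning on all the other variables, we find
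$$\PP\big(E_i\ \big|\ \tilde\Phi,\ \Phi|_{[-N,i']}\big)\leq\pi(g):=\left(\frac{22}{\eps_j2^j}\right)^{d-1}.$$
For $g\in\{0,1\}$ the same bound holds with $\pi(g):=1$.

For fixed $i'$, each value of $g$ arises from at most two values of $i$. Each $j$ corresponds to at most $2^{j+1}$ values of $g$. The sum of these bounds over $i\geq i'$ is therefore at most
$$\Sigma:=4+4\sum_{j=0}^J2^j\left(\frac{22}{\eps_j2^j}\right)^{d-1}\leq C\,\omega_d(\mu)^2.$$
Indeed, the series converges for $d\geq3$, and the sum is of order $(J+1)^2$ for $d=2$.

We finish with Khas'minskii's moment argument. Conditioning successively, with $i'=-N$ for the first index, we get for every $p\geq1$
$$\E\binom\Lambda p=\sum_{i_1<\dots<i_p}\PP(E_{i_1}\cap\dots\cap E_{i_p})\leq\Sigma^p.$$
For $b=1/(4\Sigma)$ we have $e^b-1\leq1/(2\Sigma)$. Hence
$$\E e^{b\Lambda}=\sum_{p\geq0}(e^b-1)^p\,\E\binom\Lambda p\leq2.$$
Together with \eqref{eq:Y}, this proves the proposition.\qed

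\section{Adaptivity}\label{sec:adapt}
This section deduces Theorem~\ref{th:adapt} from a statement about general risk profiles. An estimator that serves both $(\mu,R)$ and $(\mu',R')$ must pay for the mixed pair $(\mu,R')$, and up to logarithmic factors this is the only constraint.

\begin{prp}\label{prp:profile}
Let $\Pi\subset(0,1]^2$ be nonempty and let $\Psi:\Pi\to(0,\infty)$.
\begin{enumerate}
\item[(i)] Suppose that, for all $(\mu,R),(\mu',R')\in\Pi$,
\begin{equation}\label{eq:suff}
\max\{\Psi(\mu,R),\Psi(\mu',R')\}\geq r_d(\mu,R').
\end{equation}
Then a single estimator has risk at most $C\theta\Psi(\mu,R)$ over $G_d(\mu,R)$, for all $(\mu,R)\in\Pi$.
\item[(ii)] Let $d\geq2$ and $\Pi\subset(0,\mu_0]\times(0,1/60]$. Suppose that a single estimator has risk at most $\theta\Psi(\mu,R)$ over $S_d(\mu,R)$, for all $(\mu,R)\in\Pi$. Then, for all $(\mu,R),(\mu',R')\in\Pi$,
$$\max\{\Psi(\mu,R),\Psi(\mu',R')\}\geq c\,(\mu R')^{-d/2}/\omega_d(\mu).$$
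\end{enumerate}
\end{prp}
\begin{proof}
(i) Note that $\Psi\geq r_d\geq1$. Consider the integers $k\geq0$ for which $\Pi_k=\{\Psi\leq2^k\}$ is nonempty. Let $\mu_k$ and $R_k$ be the infima of the two coordinates on $\Pi_k$. Both sequences are nonincreasing. By \eqref{eq:suff} and continuity, they are positive and $r_d(\mu_k,R_k)\leq2^k$.

Write $\hD_k=\hD_{\mu_k,R_k}$ and $b_k=C\theta2^k$, with the constant $C$ of Proposition~\ref{prp:noise}. Define
$$\operatorname{crit}(k)=2b_k+\sup_{j\geq k}\big(d_b(\hD_k,\hD_j)-2b_j\big)_+.$$
Since $b_k\to\infty$, this criterion has a smallest minimizer $\hat k$. Our estimator is $\hD_{\hat k}$.

Let $(\mu,R)\in\Pi$ and $f\in G_d(\mu,R)$. Let $k$ be the first index with $(\mu,R)\in\Pi_k$, so that $2^k\leq2\Psi(\mu,R)$. For all $j\geq k$ we have $f\in G_d(\mu_j,R_j)$. By \eqref{eq:det} and Proposition~\ref{prp:noise},
$$d_b(\hD_j,\dgm(f))\leq b_j+\theta Z\qquad\text{for all }j\geq k.$$
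It follows that $\operatorname{crit}(\hat k)\leq\operatorname{crit}(k)\leq2b_k+2\theta Z$.

If $\hat k\geq k$, then $b_{\hat k}\leq b_k+\theta Z$, and the error is at most $b_k+2\theta Z$. If $\hat k<k$, then $d_b(\hD_{\hat k},\hD_k)\leq\operatorname{crit}(\hat k)+2b_k$, and the error is at most $5b_k+3\theta Z$. Since $\E Z\leq1\leq\Psi(\mu,R)$, the claim follows.

(ii) If $R'\geq R$, use Theorem~\ref{th:lower} at $(\mu,R)$. If $R'<R$, use Lemma~\ref{lem:test} with $\ell=R'$ and $\nu=1$. There $f_0\in S_d(\mu_0,R')\subset S_d(\mu',R')$, and every $f_{1,\varphi}$ belongs to $S_d(\mu,R)$.
\end{proof}

\noindent If one coordinate is constant on $\Pi$, then $\Psi=r_d$ satisfies \eqref{eq:suff}. So adapting to one of the two parameters costs only a constant factor in the risk bound of Theorem~\ref{th:upper}.

\begin{proof}[Proof of Theorem~\ref{th:adapt}]
Let $\Psi(\mu,R)=(\mu^pR^q)^{-d/2}$, and suppose that $1/p+1/q\leq1$. Given two points of $(0,1]^2$, define $v\geq1$ by $v^{d/2}=\max\{\Psi(\mu,R),\Psi(\mu',R')\}$. Then $\mu\geq v^{-1/p}$ and $R'\geq v^{-1/q}$. By monotonicity of $r_d$,
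$$r_d(\mu,R')\leq v^{d/2}\sqrt{1+q^{-1}v^{-1/p}\log v}\leq v^{d/2}\sqrt{1+p/q}.$$
Hence Proposition~\ref{prp:profile}(i) applies to $\sqrt{1+p/q}\;\Psi$ on $\Pi=(0,1]^2$.

Conversely, suppose that such an estimator exists. For large $v$, apply Proposition~\ref{prp:profile}(ii) to the points $(v^{-1/p},1/60)$ and $(\mu_0,v^{-1/q})$. This gives
$$\frac{v^{(1/p+1/q)d/2}}{\log v}=O(v^{d/2})\quad\text{as }v\to\infty,$$
which forces $1/p+1/q\leq1$.
\end{proof}

\section{Discussion}
For $d\geq3$, we have determined the minimax risk over the classes of \citet{Hen} up to a dimensional constant, and for $d\geq2$ the polynomial cost of adaptation. The lower bounds use only two-valued signals and homology in degree zero. The upper bounds hold in all degrees and over the larger class $G_d(\mu,R)$. So for $d\geq3$, neither the number of pieces nor the higher-degree features affect the order of the risk.

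In the plane, a factor of at most $\log(1/\mu)$ remains undetermined. It comes from the sum $\Sigma$ in the proof of Proposition~\ref{prp:path}. On a planar lattice, a long path can be detected against a constant background even when its amplitude tends to zero slowly \citep{ACHZ,CZ}. We do not know whether such a gain is possible here, where the background is an unknown member of the class.

Our estimator takes time exponential in $1/\mu$. Whether the same risk is attainable in time polynomial in $1/\mu$ and $1/R$ is also left open.

\begin{thebibliography}{99}
\bibitem[Arias-Castro et~al.(2011)]{ACD} E.~Arias-Castro, E.~J. Cand\`es and A.~Durand. Detection of an anomalous cluster in a network. \emph{Ann. Statist.} 39, 2011.
\bibitem[Arias-Castro et~al.(2008)]{ACHZ} E.~Arias-Castro, E.~J. Cand\`es, H.~Helgason and O.~Zeitouni. Searching for a trail of evidence in a maze. \emph{Ann. Statist.} 36, 1726--1757, 2008.
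\bibitem[Benjamini et~al.(1998)]{BPP} I.~Benjamini, R.~Pemantle and Y.~Peres. Unpredictable paths and percolation. \emph{Ann. Probab.} 26, 1998.
\bibitem[Bobrowski et~al.(2017)]{BMT} O.~Bobrowski, S.~Mukherjee and J.~E. Taylor. Topological consistency via kernel estimation. \emph{Bernoulli} 23, 2017.
\bibitem[Bubenik et~al.(2009)]{BCKL} P.~Bubenik, G.~Carlsson, P.~T. Kim and Z.~Luo. Statistical topology via Morse theory, persistence and nonparametric estimation. arXiv:0908.3668, 2009.
\bibitem[Chatterjee and Zeitouni(2018)]{CZ} S.~Chatterjee and O.~Zeitouni. Thresholds for detecting an anomalous path from noisy environments. \emph{Ann. Appl. Probab.} 28, 2018.
\bibitem[Chazal et~al.(2009a)]{CCGGO} F.~Chazal, D.~Cohen-Steiner, M.~Glisse, L.~Guibas and S.~Oudot. Proximity of persistence modules and their diagrams. \emph{Proc. SoCG}, 2009.
\bibitem[Chazal et~al.(2009b)]{CCL} F.~Chazal, D.~Cohen-Steiner and A.~Lieutier. A sampling theory for compact sets in Euclidean space. \emph{Discrete Comput. Geom.} 41, 2009.
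\bibitem[Chazal et~al.(2007)]{CCLT} F.~Chazal, D.~Cohen-Steiner, A.~Lieutier and B.~Thibert. Shape smoothing using double offsets. \emph{Proc. ACM Symp. Solid and Physical Modeling}, 2007.
\bibitem[Chazal et~al.(2016)]{CSGO} F.~Chazal, V.~de~Silva, M.~Glisse and S.~Oudot. \emph{The Structure and Stability of Persistence Modules}. Springer, 2016.
\bibitem[Chazal et~al.(2011)]{CGOS} F.~Chazal, L.~Guibas, S.~Oudot and P.~Skraba. Scalar field analysis over point cloud data. \emph{Discrete Comput. Geom.} 46, 2011.
\bibitem[Chazal and Lieutier(2005)]{CL} F.~Chazal and A.~Lieutier. Weak feature size and persistent homology: computing homology of solids in $\R^n$ from noisy data samples. \emph{Proc. SoCG}, 2005.
\bibitem[Cohen-Steiner et~al.(2007)]{CEH} D.~Cohen-Steiner, H.~Edelsbrunner and J.~Harer. Stability of persistence diagrams. \emph{Discrete Comput. Geom.} 37, 2007.
\bibitem[Cohen-Steiner et~al.(2009)]{CEHM} D.~Cohen-Steiner, H.~Edelsbrunner, J.~Harer and D.~Morozov. Persistent homology for kernels, images, and cokernels. \emph{Proc. SODA}, 2009.
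\bibitem[Goldenshluger and Lepski(2011)]{GL} A.~Goldenshluger and O.~Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.} 39, 2011.
\bibitem[H\"aggstr\"om and Mossel(1998)]{HM} O.~H\"aggstr\"om and E.~Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. \emph{Ann. Probab.} 26, 1998.
\bibitem[Henneuse(2024a)]{Hen} H.~Henneuse. Persistence diagram estimation: beyond plug-in approaches. arXiv:2405.18005, 2024.
\bibitem[Henneuse(2024b)]{HenModes} H.~Henneuse. Persistence-based modes inference. arXiv:2407.15449, 2024.
\bibitem[Henneuse(2026)]{HenJMLR} H.~Henneuse. Persistence diagrams estimation of multivariate piecewise H\"older-continuous signals. \emph{J. Mach. Learn. Res.} 27(31), 1--55, 2026.
\bibitem[Kim et~al.(2020)]{Kim} J.~Kim, J.~Shin, F.~Chazal, A.~Rinaldo and L.~Wasserman. Homotopy reconstruction via the \v Cech complex and the Vietoris--Rips complex. \emph{Proc. SoCG}, 2020. arXiv:1903.06955.
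\bibitem[Lepski(1991)]{Lep} O.~V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 1991.
\bibitem[Lieutier(2004)]{Lie} A.~Lieutier. Any open bounded subset of $\R^n$ has the same homotopy type as its medial axis. \emph{Computer-Aided Design} 36, 2004.
\end{thebibliography}

\appendix
\section{Inclusion of the classes and $q$-tameness}\label{app:tame}
\begin{prp}
We have $S_d(\mu,R)\subset G_d(\mu,R)$. For $f\in G_d(\mu,R)$, the modules $\mathbb V_{f,s}$ and $\widehat{\mathbb V}_s$ are $q$-tame.
\end{prp}
\begin{proof}
Let $f\in S_d(\mu,R)$, and suppose that $I=\{i:\lambda_i\leq\lambda\}$ is nonempty. By \textbf{A2}, $\F_\lambda=\bigcup_{i\in I}\overline{M_i}$. Outside $\F_\lambda$, the distance to $\F_\lambda$ equals the distance to $\bigcup_{i\in I}\partial M_i$. So \textbf{A3} gives $\reach_\mu(\F_\lambda)\geq R$.

The set $K=\bigcup_{i=1}^l\partial M_i$ is closed and nowhere dense. Hence $O_\lambda=(\bigcup_{i\in I}M_i)\setminus K$ is open in $\R^d$ and has closure $\F_\lambda$. For $i\in I$ and $x\in M_i\setminus K$, the ball $B(x,d_K(x))$ misses $K$, so it lies in $M_i\setminus K$. Thus $d_{\R^d\setminus O_\lambda}=d_K$ on $O_\lambda$, and \textbf{A3} gives $\reach_\mu(\R^d\setminus O_\lambda)\geq R$.

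Now let $f\in G_d(\mu,R)$. The isomorphism $H_s(\F_\lambda)\to H_s(B_2(\F_\lambda,R))$ of Lemma~\ref{lem:retract} factors through the homology of a finite cubical complex, namely the union of the cubes of a fine grid that meet $\F_\lambda$. So $H_s(\F_\lambda)$ is finite-dimensional. The same holds for $\widehat{\mathbb V}_{s,\lambda}$, because $\hG_\lambda$ is a finite cubical complex.
\end{proof}

\section{Proof of Lemma~\ref{lem:retract} in the cube}\label{app:retract}
We follow the flow construction of \citet{Kim}, with a vector field that preserves $Q$. Let $\Omega=B_2(K,r)\setminus K$. For $p\in\Omega$, set $v_p(x)=(\Theta_K(p)-x)/|\Theta_K(p)-x|$. The projection property of $\Theta_K(p)$ gives $\langle v_p(p),p-y\rangle\leq-\mu\,d_K(p)$ for all $y\in\Gamma_K(p)$. Since $\Gamma_K$ is upper semicontinuous,
\begin{equation}\label{eq:desc}
\langle v_p(x),x-y\rangle\leq-\tfrac\mu2\,d_K(x)\quad\text{for all }y\in\Gamma_K(x)
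\end{equation}
holds for $x$ in a neighbourhood of $p$ in $\R^d$ that avoids $K$ and $\Theta_K(p)$.

A smooth partition of unity glues these fields into a field $v$ on a neighbourhood of $\Omega$. It satisfies \eqref{eq:desc} and $|v|\leq1$. Each $\Theta_K(p)$ lies in the convex set $Q$, so $v(x)$ points from $x$ towards a point of $Q$. Trajectories starting in $Q$ therefore stay in $Q$.

Along a trajectory, $d_K$ decreases at rate at least $\mu/2$. The trajectory from $x\in\Omega$ thus stays in $\Omega$ until it converges to a point of $K$, at a time at most $2d_K(x)/\mu$. Stop it there, and keep the points of $K$ fixed. The resulting flow $F(x,t)$ is continuous. Before the hitting time, this is continuous dependence on the initial point. At and after that time, it follows because a trajectory within distance $\eta$ of $K$ moves by at most $2\eta/\mu$ afterwards. The map $(x,t)\mapsto F(x,2rt/\mu)$, $t\in[0,1]$, is the required deformation retraction.\qed
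\end{document}
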